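# A SHORT PROOF OF THE HIGH-DIMENSIONAL VALUE–ORDER CROSSOVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *OPBO: Order-Preserving Bayesian Optimization* compares least squares with the initial gradients of two ranking losses in a Gaussian single-index model, when the dimension is proportional to the sample size. Its original proof uses random projectors, the polar factorization of a Gaussian matrix, and mean-square convergence of empirical quantile functions. We prove the same theorem, under the same assumptions, without these tools. One reflection turns the nonlinear regression into a regression on independent Gaussian noise, exactly and at finite sample size. One variance calculation for each ranking loss replaces its weights by independent variables. All three limits then follow from the law of large numbers.

## 1 INTRODUCTION

A surrogate for black-box optimization can be trained on the observed values or only on their order. Anonymous (2026, Theorem 7) compares these choices in a Gaussian single-index model. That theorem computes how well affine least squares recovers the hidden direction, does the same for the initial gradients of the Pairwise (Burges et al., 2005) and ListMLE (Xia et al., 2008) losses, and locates the threshold at which ranking wins.

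Two kinds of dependence make the proof nontrivial. Under a nonlinear link, the regression residual depends on the design. The weights in a ranking gradient also depend on one another. The original proof handles the first by separate random-matrix arguments for the signal coefficient and the remaining coefficients, and the second by a limit theorem for quantile functions. The least-squares limit also has an earlier counterpart, obtained through the Gaussian min–max theorem (Thrampoulidis et al., 2015). We know of no other proof of the complete statement.

We remove both dependences before passing to the limit. A reflection of the sample space fixes the signal column and carries the residual to a multiple of fresh Gaussian noise, up to a shift along that column. The ranking weights lie within expected squared distance $1+\log n$ of a vector with $n$ independent entries. What remains is to take limits of sample means. Appendix B contains the entire proof and uses no lemma of the original paper.

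## 2 METHOD

### 2.1 Gaussian Model

Let $w_\star\in\mathbb R^d$ be a unit vector. The data are $n$ independent copies of

$$X\sim\mathcal N(0,I_d),\qquad U=w_\star^\top X,\qquad S=U+\varepsilon,\qquad Y=h(S),$$

where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma\ge0$. The link $h$ is strictly increasing and continuously differentiable, and it satisfies $\mathbb E h(S)^2<\infty$ and $0<\mathbb E h'(S)<\infty$. Put

$$\tau=\sqrt{1+\sigma^2},\qquad a=\mathbb E h'(S),\qquad \mathcal D_{\rm val}(h)=\frac{\operatorname{Var}Y}{a^2}-1.$$

We write $\mathbf X$ for the $n\times d$ matrix with rows $X_i^\top$, and $\mathbf U,\mathbf S,\mathbf Y\in\mathbb R^n$ for the other samples. An array is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. The scalar $N\sim\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi$. For a matrix of full column rank, $A^+=(A^\top A)^{-1}A^\top$.

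### 2.2 Value and Order Estimators

The value direction $\widehat v_{\rm val}$ is the normalized slope $\widehat\beta$ obtained by minimizing $\|\mathbf Y-\beta_0\mathbf 1-\mathbf X\beta\|^2$ over $(\beta_0,\beta)$.

Ties have probability zero, so we may list the observations as $Y_{i_1}<\dots<Y_{i_n}$. For scores $s_i=\theta^\top X_i+\theta_0$, the ranking losses are

$$\mathcal L_{\rm Pair}=\binom n2^{-1}\sum_{i<j}\log\Big(1+e^{-\operatorname{sign}(Y_j-Y_i)(s_i-s_j)}\Big),\qquad \mathcal L_{\rm List}=\sum_{j=1}^n\Big(\log\sum_{r=j}^n e^{s_{i_r}}-s_{i_j}\Big).\tag{1}$$

The last summand of $\mathcal L_{\rm List}$ is zero. For $k\in\{{\rm Pair},{\rm List}\}$, the order direction $\widehat v_{{\rm ord},k}$ is the normalized gradient $\nabla_\theta\mathcal L_k$ at $(\theta,\theta_0)=0$. A zero vector may be normalized to any unit vector.

## 3 THEORETICAL ANALYSIS

We first reduce least squares to pure noise, then reduce ranks to independent weights, and finally state the crossover.

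### 3.1 From a Nonlinear Link to Gaussian Noise

**Lemma 1 (Reflection Identity).** *Let $m\ge d\ge2$. Let $A=[u,Z]$ be an $m\times d$ standard Gaussian matrix with first column $u$, and let $y\in\mathbb R^m$ be random, with $Z$ independent of $(u,y)$. Take $g\sim\mathcal N(0,I_m)$ independent of $(A,y)$, and write*

$$y=\alpha u+y_\perp,\qquad g=tu+g_\perp,\qquad c=\|y_\perp\|/\|g_\perp\|,$$

*where $y_\perp,g_\perp$ are orthogonal to $u$. Then there is an $m\times d$ standard Gaussian matrix $G$, independent of $g$, such that almost surely*

$$A^+y=(\alpha-ct)\,e_1+c\,G^+g.\tag{2}$$

The scalars in Eq. (2) may depend on $(G,g)$. This causes no difficulty, because they will converge to constants. The vector $G^+g$ has a classical law that does not involve the link.

**Lemma 2 (Regression on Pure Noise).** *Let $G\in\mathbb R^{m\times d}$ and $g\in\mathbb R^m$ be independent and standard Gaussian, with $m\ge d$. Then*

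$$G^+g\overset{\rm d}{=}\xi/\sqrt V,\tag{3}$$

*where $\xi\sim\mathcal N(0,I_d)$ and $V\sim\chi^2_{m-d+1}$ are independent.*

### 3.2 From Ranks to Independent Weights

Define the increasing functions

$$\psi_{\rm Pair}=2\Phi-1,\qquad \psi_{\rm List}=-\log(1-\Phi)-1.$$

Thus $\psi_{\rm Pair}(N)$ is uniform on $(-1,1)$, and $\psi_{\rm List}(N)+1$ is exponential with mean one.

**Lemma 3 (Ranking Weights).** *Let $n\ge3$ and $k\in\{{\rm Pair},{\rm List}\}$, and set $p_i=\psi_k(S_i/\tau)$. The gradient defining $\widehat v_{{\rm ord},k}$ is a positive multiple of $\mathbf X^\top b$, where $b\in\mathbb R^n$ is a function of $\mathbf S$ and*

$$\mathbb E\|b-p\|^2\le1+\log n.\tag{4}$$

Each ranking gradient therefore behaves like a value-weighted average of the inputs, with $h$ replaced by the fixed link $\psi_k(\cdot/\tau)$.

### 3.3 The Crossover

**Theorem 4 (Value–Order Crossover; Anonymous, 2026, Theorem 7).** *In the model of Section 2, fix $h$ and $\sigma$, and let $d,n\to\infty$ with $d/n\to\gamma\in(0,1)$. Then*

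$$\widehat v_{\rm val}^\top w_\star\xrightarrow{p}\Big(1+\mathcal D_{\rm val}(h)\frac{\gamma}{1-\gamma}\Big)^{-1/2},\tag{5}$$

$$\widehat v_{{\rm ord},k}^\top w_\star\xrightarrow{p}\big(1+C_k(1+\sigma^2)\gamma\big)^{-1/2},\qquad k\in\{{\rm Pair},{\rm List}\},\tag{6}$$

*where*

$$C_{\rm Pair}=\frac\pi3,\qquad C_{\rm List}=\Big(\int_{\mathbb R}\frac{\varphi(z)^2}{1-\Phi(z)}\,dz\Big)^{-2}\approx1.226.$$

*The limit in Eq. (6) strictly exceeds the limit in Eq. (5) if and only if*

$$\mathcal D_{\rm val}(h)>C_k(1+\sigma^2)(1-\gamma).\tag{7}$$

## 4 CONCLUSION

The crossover follows from two finite-sample reductions and the law of large numbers. The factor $\gamma/(1-\gamma)$ for least squares is the limit of $\chi^2_{d-1}/\chi^2_{n-d}$, and the factor $\gamma$ for ranking is the limit of $\chi^2_{d-1}/n$. The two ranking constants come from recoding the observations as uniform and exponential variables. The proof needs only a second moment of $Y$, and it covers $\sigma=0$ and $\mathcal D_{\rm val}(h)=0$ without separate cases.

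## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been checked in a proof assistant.

## A RELATED WORK

Brillinger (1983) showed that least squares with Gaussian inputs recovers the index direction in fixed dimension. Thrampoulidis et al. (2015) proved that nonlinear measurements are asymptotically equivalent to noisy linear ones in the proportional regime. Their Eq. (5) is the least-squares error limit without an intercept. Lemma 1 is an exact finite-sample form of this equivalence for least squares. We have not seen the identity stated, but its technique is old. Data-dependent orthogonal transformations of Gaussian arrays appear in Wijsman (1957), and Lu (2021) uses adaptive Householder reflections.

The multivariate $t$ law in Lemma 2 is known (Dickey, 1967; Ahfock et al., 2017, Theorem 2) and is commonly derived from Wishart distributions. We verify it with the Frisch–Waugh formula for one coefficient and the Cramér–Wold device. Rotational invariance of the estimation error is also used by El Karoui et al. (2013).

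Mean-square replacement of rank scores by independent scores is due to Hájek (1961). Lemma 3 carries it out using the conditioning argument of Hoeffding (1948) for Pairwise and the exponential spacings of Rényi (1953) for ListMLE. The ListMLE weights are the centered scores of Savage (1956). Averages of Gaussian inputs with independent single-index weights are analyzed by Plan et al. (2014).

From Anonymous (2026) we keep the gradient calculations, the conditional Gaussian law of the ranking gradient's orthogonal part, and the evaluation of constants by the identity of Stein (1981). The chi-square law for the distance from one Gaussian column to the span of the others also occurs in that proof. Table 1 lists the steps we replace.

| Quantity | Original proof (its Appendices B.4–B.5) | This proof |
|---|---|---|
| Signal coefficient of least squares | Uniform random projector, beta law, conditional Chebyshev bound with truncation, polarization | First coordinate of Eqs. (2)–(3) |
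| Other coefficients | Second elimination, polar factorization, uniform Stiefel frame, second beta law, inverse Wishart quadratic form | Other coordinates of the same equations |
| Ranking weights | $L^2$ convergence of empirical quantiles by truncation, $L^2$ convergence of step functions with a logarithmic endpoint, separate noise estimate | One variance calculation per loss |

Table 1: The steps that differ between the two proofs.

## B PROOFS

### B.1 Proof of Lemma 1

*Proof.* The vectors $y_\perp$ and $cg_\perp$ have equal length and are orthogonal to $u$. Let $H$ be the reflection in the hyperplane orthogonal to their difference, or $H=I_m$ if they coincide. Then

$$Hu=u,\qquad Hy=\alpha u+cg_\perp=(\alpha-ct)u+cg.$$

The orthogonal matrix $H$ is a function of $(u,y,g)$, which is independent of $Z$. Conditionally on $(u,y,g)$, the matrix $HZ$ is therefore still standard Gaussian. Hence $u$, $g$ and $HZ$ are independent, and $G=HA=[u,HZ]$ is standard Gaussian and independent of $g$. Finally, $A^+y=G^+Hy$ and $G^+u=e_1$, which gives Eq. (2). □

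### B.2 Proof of Lemma 2

*Proof.* For a fixed orthogonal matrix $O$, we have $GO\overset{\rm d}{=}G$ and $(GO)^+g=O^\top G^+g$. Thus both sides of Eq. (3) have orthogonally invariant laws. The characteristic function of such a law at $x$ equals that of its first coordinate at $\|x\|$, so it suffices to compare first coordinates.

Let $z$ be the component of the first column of $G$ orthogonal to the other $d-1$ columns. Conditioning on those columns gives $\|z\|^2\sim\chi^2_{m-d+1}$. The residual $g-GG^+g$ is orthogonal to $z$, so

$$(G^+g)_1=z^\top g/\|z\|^2.$$

Given $G$, this variable is $\mathcal N(0,\|z\|^{-2})$. It therefore has the law of $\xi_1/\sqrt V$. □

### B.3 Proof of Lemma 3

*Proof.* By the chain rule, $\nabla_\theta\mathcal L_k=\mathbf X^\top\nabla_s\mathcal L_k$. The vectors $\mathbf Y$ and $\mathbf S$ have the same ordering.

**Pairwise.** Differentiating Eq. (1) at $s=0$ gives $\nabla_s\mathcal L_{\rm Pair}=b/n$, where

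$$b_i=\frac1{n-1}\sum_{j\ne i}\operatorname{sign}(S_i-S_j).$$

Given $S_i$, this is an average of $n-1$ independent signs with mean $2\Phi(S_i/\tau)-1=p_i$. Hence $\mathbb E\|b-p\|^2\le n/(n-1)\le1+\log n$.

**ListMLE.** Differentiating at $s=0$ gives $\nabla_s\mathcal L_{\rm List}=b$, where

$$b_{i_r}+1=\sum_{j=1}^r\frac1{n-j+1}.$$

The variables $T_i=p_i+1$ are independent unit exponentials, with order statistics $T_{(r)}=T_{i_r}$. Put $T_{(0)}=0$. The gaps $T_{(j)}-T_{(j-1)}$ have joint density $n!\exp\{-\sum_j(n-j+1)x_j\}$ on $(0,\infty)^n$, so they are independent exponentials with rates $n-j+1$. Consequently $b_{i_r}+1=\mathbb ET_{(r)}$, and

$$\mathbb E\|b-p\|^2=\sum_{r=1}^n\operatorname{Var}T_{(r)}=\sum_{r=1}^n\sum_{j=1}^r\frac1{(n-j+1)^2}=\sum_{j=1}^n\frac1{n-j+1}\le1+\log n.\qquad\square$$

### B.4 Proof of Theorem 4

*Proof.* All three directions transform with the inputs under orthogonal maps, so take $w_\star=e_1$. The first column of $\mathbf X$ is then $\mathbf U$, and the other columns are independent of $(\mathbf U,\mathbf S)$. All limits below are in probability. If a vector's first coordinate tends to $\lambda>0$ and the squared norm of its other coordinates tends to $\eta$, its cosine with $e_1$ tends to $(1+\eta/\lambda^2)^{-1/2}$. We compute $\lambda$ and $\eta$ for each estimator.

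For increasing $f\in C^1$ with $\mathbb Ef(S)^2<\infty$, we have

$$\mathbb E[Uf(S)]=\tau^{-2}\,\mathbb E[Sf(S)]=\mathbb Ef'(S).\tag{8}$$

The first equality uses $\mathbb E[U\mid S]=S/\tau^2$. The second is Stein's identity, which here follows from $f(S)-f(0)=\int_0^Sf'$ and Tonelli's theorem.

**Value direction.** Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be a fixed orthonormal basis of $\mathbf 1^\perp$. Minimizing over the intercept gives $\widehat\beta=A^+y$, with $A=Q^\top\mathbf X$ and $y=Q^\top\mathbf Y$. For large $n$, Lemma 1 applies with $m=n-1$ and $u=Q^\top\mathbf U$. Since $QQ^\top$ subtracts the sample mean, the law of large numbers and Eq. (8) give

$$\frac1n\big(\|u\|^2,\ u^\top y,\ \|y\|^2,\ u^\top g,\ \|g\|^2\big)\to(1,\ a,\ \operatorname{Var}Y,\ 0,\ 1).$$

Thus $\alpha\to a$, $t\to0$, and

$$c^2=\frac{\|y\|^2-\alpha^2\|u\|^2}{\|g\|^2-t^2\|u\|^2}\to\operatorname{Var}Y-a^2=a^2\mathcal D_{\rm val}(h).$$

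Lemma 2 applies with $V\sim\chi^2_{n-d}$. It shows that the first coordinate of $G^+g$ tends to $0$ and that the squared norm of the others tends to $\gamma/(1-\gamma)$. Equation (2) now gives $\lambda=a$ and $\eta=a^2\mathcal D_{\rm val}(h)\gamma/(1-\gamma)$, which proves Eq. (5).

**Order directions.** Put $\kappa_k=\mathbb E\psi_k'(N)>0$ and $\nu_k=\mathbb E\psi_k(N)^2$. Lemma 3 and Markov's inequality give $\|b-p\|^2/n\to0$. By Cauchy–Schwarz, the law of large numbers, and Eq. (8),

$$\frac{\mathbf U^\top b}n=\frac{\mathbf U^\top p}n+o_p(1)\to\frac{\kappa_k}\tau,\qquad \frac{\|b\|^2}n=\frac{\|p\|^2}n+o_p(1)\to\nu_k.$$

The first coordinate of $\mathbf X^\top b/n$ therefore tends to $\lambda=\kappa_k/\tau$. Given $(\mathbf U,\mathbf S)$, its other coordinates are independent $\mathcal N(0,\|b\|^2/n^2)$ variables. Their squared norm has the law of $(\|b\|^2/n)(\chi^2_{d-1}/n)$ and tends to $\eta=\nu_k\gamma$. This proves Eq. (6) with $C_k=\nu_k/\kappa_k^2$.

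**Constants and threshold.** The uniform and exponential laws give $\nu_{\rm Pair}=1/3$ and $\nu_{\rm List}=1$. Differentiating $\psi_k$ gives

$$\kappa_{\rm Pair}=2\int_{\mathbb R}\varphi^2=\frac1{\sqrt\pi},\qquad \kappa_{\rm List}=\int_{\mathbb R}\frac{\varphi^2}{1-\Phi}\approx0.9032,$$

so the constants are as stated. Finally, the limit in Eq. (6) exceeds that in Eq. (5) exactly when $C_k\tau^2\gamma<\mathcal D_{\rm val}(h)\gamma/(1-\gamma)$. This is Eq. (7). □

## C LIMITATION

The contribution is a simpler proof of an existing theorem. Like that theorem, it concerns Gaussian inputs and initial ranking gradients, and it does not cover trained ranking models or adaptively collected data. Lemma 3 treats the two losses named in the theorem, whereas the auxiliary Lemma 11 of Anonymous (2026) allows general square-integrable rank scores.
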